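\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{strategy}{Strategy}
\newtheorem{algo}{Algorithm}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Iteration-Complexity of the Subgradient Method\\ When the Convexifying Riemannian Metric Is Unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The subgradient method is studied for Lipschitz functions that are geodesically convex for one Riemannian metric, while the iteration is carried out in another. The metrics are assumed compatible at a fixed scale, which holds if they are uniformly equivalent, have bounded geometry, and their connections differ by a bounded tensor. A sublevel set is assumed to lie within bounded distance of the solution set. We prove that the unmodified method, with a suitable constant step-size, reaches accuracy $\epsilon$ at its last iterate in $O(\epsilon^{-2}\ln(1/\epsilon))$ iterations, in every dimension. Bounded stochastic subgradients cost at most two more logarithms. The bound previously available for this method was of order $\epsilon^{-3}$. The logarithm is sharp in high dimension: no predetermined sequence of step-sizes bounded by the compatibility scale avoids it, even for the best iterate and for flat metrics arbitrarily $C^1$-close to the Euclidean one. For such metrics and any fixed relaxation parameter, Polyak's step-size can cycle among non-optimal points when the dimension is large enough.
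\end{abstract}

\section{Introduction}
We study the subgradient method for the problem
\begin{equation}\label{eq:P}
\min\{f(p)~:~p\in X\},
\end{equation}
where $X$ is a closed subset of a manifold $\M$ and two Riemannian metrics are present. The function $f$ is convex for a \emph{convexifying metric} $g$, which the method never uses. Norms, geodesics and projections are computed in a \emph{working metric} $h$, for instance a Euclidean one, for which $f$ need not be convex.

A standard motivation for Riemannian optimization is that a change of metric can make a non-convex problem convex \cite{CFLN,Rapcsak}. The complexity theory of convex problems then applies, provided that the method is run in the new metric. For the Riemannian subgradient method of \cite{FO}, bounds of order $\epsilon^{-2}$ were obtained in \cite{BFM} for non-negative curvature and in \cite{ZS} for Hadamard manifolds with curvature bounded below. Ferreira, Louzeiro and Prudente \cite{FLP} treated complete manifolds with curvature bounded below, with exogenous step-sizes and with Polyak's step-size; see also \cite{BCLM}. The bound of \cite{ZS}, including its curvature factor, is now known to be optimal among deterministic methods on hyperbolic spaces \cite{Crisc,Wu}, as conjectured in \cite{CB}. All of these upper bounds require the geodesics of $g$, which may be expensive or unknown. They leave open how much of the gain comes from using the convexifying metric, and how much from its mere existence.

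For flat $g$ and Euclidean $h$, that is, for a convex function composed with an unknown change of variables, this question is studied under the name of hidden convexity. Fatkhullin, He and Hu \cite{FHH} proved a bound $\tilde O(\epsilon^{-3})$ for the projected stochastic subgradient method, measured by the Moreau envelope. A bound of the same order for the function values was obtained in \cite{FHLW} with an inexact proximal point method. These papers assume that $f$ is weakly convex and do not need a smooth change of variables. For changes of variables with a special structure, the method approximates a mirror descent \cite{GLH}. In that case Barakat et al.\ \cite{Barakat} recover the convex rate in the online setting, and they identify a geometric barrier when the structure is absent. For smooth objectives and locally near-affine changes of variables, an oracle complexity $\tilde O(\epsilon^{-2})$ is reported in \cite{Tyurin}.

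In this paper we determine what the subgradient method loses by running in the wrong metric. We assume that $g$ and $h$ are compatible at a scale $r$, that $f$ is $\tau$-Lipschitz, and that the initial sublevel set lies within distance $D\geq r$ of the solution set; see (A1)--(A3) below. Both metrics may be curved, but our sufficient condition for compatibility uses two-sided curvature bounds. Put $\zeta:=D/r$. With a suitable constant step-size, the last iterate has accuracy $\epsilon$ after
\begin{equation}\label{eq:rate}
O\left(\zeta\,\frac{\tau^2D^2}{\epsilon^2}\,\ln\frac{e\tau D}{\epsilon}\right)
\end{equation}
iterations (Theorem~\ref{th:upper}). With bounded stochastic subgradients the same holds with high probability, up to two further logarithms (Theorem~\ref{th:stoch}). This lowers the exponent in \cite{FHH} from $3$ to $2$, for the same method, when the stochastic subgradients and the second derivative of the change of variables are bounded.

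Conversely, for small $\epsilon$ and large dimension, no predetermined sequence of step-sizes $t_k\leq r$ improves on the order \eqref{eq:rate}, even for the best iterate (Theorem~\ref{th:lower}). In these examples $g$ is flat, so the method run in $g$ needs only $O(\tau^2D^2/\epsilon^2)$ iterations. Finally, for every fixed relaxation parameter, Polyak's step-size can fail to converge in high dimension, however close the two metrics are in $C^1$ (Theorem~\ref{th:polyak}). Thus, of the two strategies analyzed in \cite{FLP}, only the exogenous one is robust to a change of metric.

The usual analysis telescopes the squared distance to a solution. With two metrics, the vector field that points to a solution along $g$-geodesics is in general not an $h$-gradient, and the sum does not telescope. The defect is an area swept by the iterates. We show that convexity makes the iterates move at most diffusively, so that each dyadic time scale contributes little to this area. The logarithm counts the scales, and our examples collect area on all of them.

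Section~\ref{sec:aux} contains the assumptions and two estimates for line integrals. The upper bounds are proved in Section~\ref{sec:upper} and the worst-case examples are built in Section~\ref{sec:lower}. Section~\ref{sec:concl} concludes.

\section{Notations and basic concepts}\label{sec:aux}
We refer to \cite{Sakai} for the Riemannian geometry used here. Let $(\M,h)$ be a complete connected Riemannian manifold of finite dimension. \emph{The inner product $\ip{\cdot}{\cdot}$, the norm $\|\cdot\|$, the distance $d$, the connection $\nabla$, the map $\exp$ and the closed balls $B[y,\rho]$ always refer to $h$.} We write $P_X(z)$ for the set of points of $X$ nearest to $z$. The case $X=\M$ is allowed.

Let $g$ be a Riemannian metric on an open set containing $X$. Throughout, $f:X\to\R$ is \emph{$g$-convex}: $f\circ\gamma$ is convex for every $g$-geodesic $\gamma:[0,1]\to X$. The \emph{subdifferential} $\partial f(p)$ is the set of $s\in T_p\M$ such that
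\begin{equation}\label{eq:subgrad}
f(\gamma(1))\geq f(p)+\ip{s}{\gamma'(0)}
\end{equation}
for all such $\gamma$ with $\gamma(0)=p$. By convexity of $f\circ\gamma$, it contains every Fr\'echet subgradient, for example the $h$-gradient of an active piece of a maximum of smooth functions. Hence subgradients can be computed without knowing $g$.

Let $f^*$ and $\Omega^*$ be the optimal value and the solution set of \eqref{eq:P}. Our assumptions are the following.
\begin{description}
\item[(A1)] There is $r>0$ such that $h$ has sectional curvatures in $[-r^{-2},r^{-2}]$ and injectivity radius at least $2r$. For each $y\in X$ there is a $C^1$ vector field $E_y$ on $B[y,r/2]$ with
\[
E_y(y)=0,\qquad \|\nabla E_y(x)+\Id\|\leq d(x,y)/r,
\]
such that, for $x\in X\cap B[y,r/2]$, the vector $E_y(x)$ is the initial velocity of a $g$-geodesic $\gamma:[0,1]\to X$ from $x$ to $y$.
\item[(A2)] The function $f$ is Lipschitz continuous with constant $\tau$. At each point of $X$ it has a subgradient of norm at most $\tau$, and only such subgradients are used.
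\item[(A3)] There are $D\geq r$ and $0<H\leq\tau D$ such that each $x\in X$ is joined to a point of $\Omega^*$ by a $g$-geodesic $\gamma:[0,1]\to X$ with $\|\gamma'\|\leq D\max\{1,(f(x)-f^*)/H\}$.
\end{description}
Condition (A1) remains true when $r$ is decreased, so $D\geq r$ is only a normalization. We put $\zeta:=D/r$. The next result gives two situations in which the geometric assumptions hold. We use the following form of the Hessian comparison theorem. If the sectional curvatures of a metric lie in $[-\kappa,\kappa]$, and $d=d(x,y)$ is less than the injectivity radius and at most $1/\sqrt\kappa$, then
\begin{equation}\label{eq:hess}
\left\|\operatorname{Hess}\tfrac12d^2(\cdot,y)(x)-\Id\right\|\leq\kappa d^2/2 .
\end{equation}

\begin{proposition}\label{pr:suff}
{\rm (i)} Let $g$ be complete on a connected open set containing $X_r:=\{x:d(x,X)\leq r\}$, and let any two points of $X$ be joined by a minimal $g$-geodesic in $X$. Suppose that $g$ and $h$ have sectional curvatures in $[-\kappa,\kappa]$ and injectivity radii at least $\iota$, and that on $X_r$
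\[
h\leq g\leq\mu^2h,\qquad \|\nabla^g_uv-\nabla_uv\|\leq\Lambda\|u\|\|v\| .
\]
If $1/r\geq\max\{2\mu/\iota,\,2\mu\Lambda,\,\mu^{3/2}\sqrt\kappa\}$, then {\rm (A1)} holds. If moreover $f$ is continuous and every point with $f\leq f^*+H$ is within $g$-distance $D$ of $\Omega^*$, then the geodesics in {\rm (A3)} exist.

{\rm (ii)} Let $(\M,h)$ be Euclidean and let $\Phi$ be a diffeomorphism of $\M$ with $\|(D\Phi)^{-1}\|\leq\mu$ and $\|D^2\Phi\|\leq\Lambda$. If $\Phi(X)$ and $f\circ\Phi^{-1}$ are convex, then $f$ is convex for the flat metric $g=\Phi^*h$, and {\rm (A1)} holds whenever $2\mu\Lambda r\leq1$.
\end{proposition}
\begin{proof}
(i) Let $d=d(x,y)\leq r/2$. Then $d_g(x,y)\leq\mu d<\iota$, so $E_y:=-\operatorname{grad}_g\frac12d_g^2(\cdot,y)$ is smooth and is the initial velocity of the unique minimal $g$-geodesic to $y$. We apply \eqref{eq:hess} to $g$, pass to the norm of $h$, and use $\|E_y\|\leq\mu d$. This gives
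\[
\|\nabla E_y+\Id\|\leq\mu^3\kappa d^2/2+\Lambda\mu d\leq d/r .
\]
Now let $\gamma$ be a minimal $g$-geodesic in $X$ from $x$ to a $g$-nearest solution, so that $\|\gamma'\|\leq d_g(x,\Omega^*)$. Put $G=f(x)-f^*$. If $G\leq H$ we are done. Otherwise $f\leq f^*+H$ at $\gamma(1-H/G)$, and the $g$-distance from this point to $\Omega^*$ is $(H/G)d_g(x,\Omega^*)$. Hence $d_g(x,\Omega^*)\leq DG/H$.

(ii) The $g$-geodesics are the preimages of segments, so we take $E_y(x)=D\Phi(x)^{-1}(\Phi(y)-\Phi(x))$. Then $\nabla_uE_y+u=-(D\Phi)^{-1}D^2\Phi(u,E_y)$, and Taylor's formula gives $\|E_y\|\leq d+\mu\Lambda d^2/2\leq2d$.
\end{proof}

\begin{example}
Let $h$ be the Frobenius metric on symmetric matrices and $X=\{P:a\,\Id\preceq P\preceq b\,\Id\}$, with $a>0$. Let $g_P(U,V)=4b^2\operatorname{tr}(P^{-1}UP^{-1}V)$ be the rescaled affine-invariant metric. For $r\leq a/2$ we may take $\mu=4b/a$, $\Lambda=2/a$, $\kappa=b^{-2}$ and $\iota=\infty$. Thus (A1) holds with $r$ depending only on $a$ and $b$.
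\end{example}

We close the section with two estimates for line integrals. Assume (A1) and let $B$ be a closed ball of radius $\rho\leq r/2$. Any $p,q\in B$ are joined by a unique minimal geodesic $c:[0,1]\to\M$, and it lies in $B$. Let $Y$ be a $C^1$ vector field with $\|\nabla Y\|\leq K$ on $B$, and put $I(p,q):=\int_0^1\ip{Y(c)}{c'}$.

\begin{lemma}\label{le:triangle}
For $p,p',p''\in B$ we have $|I(p,p')+I(p',p'')-I(p,p'')|\leq3K\left(d^2(p,p')+d^2(p',p'')\right)$.
\end{lemma}
\begin{proof}
Let $a=d(p,p')$, $b=d(p',p'')$, and let $c$ be the geodesic from $p'$ to $p''$. The map $S(u,v)=\exp_p(u\exp_p^{-1}c(v))$, defined on $[0,1]^2$, fills the triangle inside $B$, and $\|\partial_uS\|\leq a+b$. The Jacobi field $u\mapsto\partial_vS$ vanishes at $u=0$. Its norm is nondecreasing by Rauch's theorem, because the geodesic has length at most $r<\pi r/2$. Hence $\|\partial_vS\|\leq b$. By Stokes' theorem the left-hand side is at most $2K(a+b)b\leq3K(a^2+b^2)$.
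\end{proof}

Given a piecewise smooth curve $x:[a,b]\to\M$, let $\bar x$ be its extension to $\R$ by the constants $x(a)$ and $x(b)$. Define
\begin{equation}\label{eq:W}
Q(\ell):=\frac1\ell\int_\R d^2\big(\bar x(\sigma),\bar x(\sigma+\ell)\big)\,d\sigma,\qquad
W(a,b):=\sum_{j\geq1}Q\big(2^{-j}(b-a)\big).
\end{equation}
The next lemma is the dyadic argument behind Young's integral \cite{Young}, averaged over translations.

\begin{lemma}\label{le:young}
If $x([a,b])\subset B$, then $\big|\int_a^b\ip{Y(x)}{x'}\,d\sigma\big|\leq4\rho\max_B\|Y\|+3K\,W(a,b)$.
\end{lemma}
\begin{proof}
Put $P(\ell)=\ell^{-1}\int_\R I(\bar x(\sigma),\bar x(\sigma+\ell))\,d\sigma$. By dominated convergence, $P(\ell)$ tends to the line integral as $\ell\to0$. For $\ell=b-a$ the integrand vanishes outside an interval of length $2\ell$, so $|P(b-a)|\leq4\rho\max_B\|Y\|$. Apply Lemma~\ref{le:triangle} to $\bar x(\sigma),\bar x(\sigma+\ell),\bar x(\sigma+2\ell)$, integrate in $\sigma$ and divide by $2\ell$. This gives $|P(\ell)-P(2\ell)|\leq3KQ(\ell)$. It remains to sum over $\ell=2^{-j}(b-a)$.
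\end{proof}

\section{Iteration-Complexity of the Subgradient Method}\label{sec:upper}
\emph{In this section we assume {\rm (A1)--(A3)}.} The method is the one considered in \cite{FO,FLP}, followed by a projection when $X\neq\M$.

\begin{algo}[Subgradient method in the working metric]\label{alg}\leavevmode
\begin{description}
\item[Step 0.] Take $p_0\in X$ and put $k=0$.
\item[Step 1.] Take $s_k\in\partial f(p_k)$, and stop if $s_k=0$. Otherwise take $t_k>0$ and
\[
p_{k+1}\in P_X\left(\exp_{p_k}\left(-t_k\,s_k/\|s_k\|\right)\right).
\]
\item[Step 2.] Increase $k$ by one and return to Step 1.
\end{description}
\end{algo}

If the algorithm stops, then $p_k\in\Omega^*$ by \eqref{eq:subgrad} and (A3). We disregard this case, and consider two strategies.

\begin{strategy}[Exogenous step-size]\label{st:exo}
The numbers $t_k>0$ are fixed before the run.
\end{strategy}
\begin{strategy}[Polyak's step-size]\label{st:polyak}
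$t_k=\alpha(f(p_k)-f^*)/\|s_k\|$, for a fixed $\alpha>0$.
\end{strategy}

\subsection{Subgradient Method with Exogenous Stepsize}\label{sec:exo}
After dividing distances by $r$ and $f$ by $\tau r$, we may assume in all proofs of this section that $r=\tau=1$. Then $D=\zeta\geq1$. Fix $0<\epsilon\leq H$ and put
\[
c_0:=10^{-5},\qquad\beta:=\frac{c_0}{6D},\qquad L:=200\ln\frac{eD}{\epsilon},\qquad
S:=36D^2\left(\frac1\epsilon+\frac{f(p_0)-f^*}{H^2}\right).
\]
To cover stochastic subgradients as well, we analyze the recursion
\begin{equation}\label{eq:rec}
p_{k+1}\in P_X\big(\exp_{p_k}(-\lambda_k\hat s_k)\big),\qquad\hat s_k=s_k+\xi_k,\qquad s_k\in\partial f(p_k),\qquad\|\hat s_k\|\leq1,
\end{equation}
where $\lambda_k>0$ and $\sum_k\lambda_k=\infty$. Algorithm~\ref{alg} corresponds to $\xi_k=0$ and $\lambda_k=t_k/\|s_k\|$. In general we write $t_k:=\lambda_k\|\hat s_k\|\leq\lambda_k$ and $\sigma_k:=\sum_{j<k}\lambda_j$. We fix an index $N$ and suppose that
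\begin{equation}\label{eq:small}
40\,t_k\leq\beta\epsilon/L\quad\text{for all }k,\qquad\sigma_N\geq S .
\end{equation}

We first interpolate the iterates. Put $k(\sigma):=k$ for $\sigma\in[\sigma_k,\sigma_{k+1})$. On this interval, let $x(\sigma)$ run at constant speed along the minimal geodesic from $p_k$ to $p_{k+1}$, and let $F(\sigma)$ pass affinely from $f(p_k)$ to $f(p_{k+1})$. Since $p_k\in X$, we have $d(p_k,p_{k+1})\leq2t_k$. Therefore $x$ and $F$ are $2$-Lipschitz, and
\begin{equation}\label{eq:interp}
d(x(\sigma),p_k)\leq2t_k,\qquad|F(\sigma)-f(p_k)|\leq2t_k,\qquad k=k(\sigma).
\end{equation}
Let $q_k$ minimize $f$ on $X\cap B[p_k,c_0/2]$. As in \cite{FHH}, we compare with a point on the hidden geodesic to a solution. By (A3) and convexity, this gives
\begin{equation}\label{eq:q}
f(q_k)\leq f(p_k)-3\beta\min\{f(p_k)-f^*,H\}.
\end{equation}

\begin{lemma}\label{le:step}
Let $y\in X$ with $d(p_k,y)\leq1/4$. For $\sigma\in(\sigma_k,\sigma_{k+1})$,
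\[
\ip{x'(\sigma)}{E_y(x(\sigma))}\geq F(\sigma)-f(y)-20\,t_k-\ip{\xi_k}{E_y(p_k)}.
\]
\end{lemma}
\begin{proof}
Put $z=\exp_{p_k}(-\lambda_k\hat s_k)$. Then $d(z,p_{k+1})\leq d(z,p_k)=t_k$, and the three points lie in $B[y,1/2]$, where $\|\nabla E_y\|\leq2$. Let $I$ denote the integrals of $Y=E_y$. Along a geodesic $c:[0,1]\to B[y,1/2]$ of length $\ell$, the function $\ip{c'}{E_y(c)}$ differs from its mean by at most $\ell^2$. Thus
\[
I(p_k,z)\geq-\lambda_k\ip{\hat s_k}{E_y(p_k)}-t_k^2,\qquad
\lambda_k\ip{x'(\sigma)}{E_y(x(\sigma))}\geq I(p_k,p_{k+1})-4t_k^2 .
\]
The vector $E_y(p_{k+1})$ is the initial velocity of a curve in $X$, and $p_{k+1}$ is a point of $X$ nearest to $z$. Hence $\ip{-\exp^{-1}_{p_{k+1}}z}{E_y(p_{k+1})}\geq0$, and so $I(z,p_{k+1})\geq-t_k^2$. By Lemma~\ref{le:triangle}, $I(p_k,p_{k+1})\geq I(p_k,z)+I(z,p_{k+1})-12t_k^2$. Combining these inequalities and using $t_k\leq\lambda_k$, we get
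\[
\ip{x'(\sigma)}{E_y(x(\sigma))}\geq-\ip{\hat s_k}{E_y(p_k)}-18\,t_k .
\]
Finally, $-\ip{s_k}{E_y(p_k)}\geq f(p_k)-f(y)\geq F(\sigma)-f(y)-2t_k$ by \eqref{eq:subgrad} and \eqref{eq:interp}.
\end{proof}

To each $\Delta\in[\beta\epsilon,\beta H]$ we associate the time scales
\[
\delta:=\Delta/L,\qquad T:=c_0^2/\Delta .
\]
Note that $40t_k\leq\delta<\Delta\leq c_0/6<T\leq S$. With $u=\ln(eD/\epsilon)\geq1$ we have $T/\delta\leq36LD^2/\epsilon^2=7200\,u\,e^{2(u-1)}$. Hence
\begin{equation}\label{eq:L}
8+12\log_2(T/\delta)\leq162+53(u-1)\leq L .
\end{equation}
For an interval $[a,b]\subset[0,2\sigma_N]$ we write $m:=b-a$. The triple $(a,b,y)$ is called \emph{$\Delta$-admissible} if
\[
\delta\leq m\leq T,\qquad y\in\{p_{k(a)},q_{k(a)}\},\qquad x([a,b])\subset B\big[y,5\sqrt{\Delta m}\,\big].
\]
In the next three lemmas we suppose that, for every $\Delta$ as above and every $\Delta$-admissible triple,
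\begin{equation}\label{eq:noise}
\left|\int_a^b\ip{\xi_{k(\sigma)}}{E_y(p_{k(\sigma)})}\,d\sigma\right|\leq\frac{\delta m}2 .
\end{equation}
This is trivially true for Algorithm~\ref{alg}. The first lemma replaces the basic inequality of the classical analysis.

\begin{lemma}\label{le:basic}
If $(a,b,y)$ is $\Delta$-admissible and $W(a,b)\leq16\Delta m$, then
\begin{equation}\label{eq:B}
\tfrac12d^2(x(b),y)\leq\tfrac12d^2(x(a),y)+\int_a^b\big(f(y)-F(\sigma)\big)\,d\sigma+\delta m+1000(\Delta m)^{3/2}.
\end{equation}
If in addition $y=p_{k(a)}$, then
\begin{equation}\label{eq:C}
d^2(x(a),x(b))\leq4\int_a^b\big(F(a)-F(\sigma)\big)\,d\sigma+12\,\delta m+4000(\Delta m)^{3/2}.
\end{equation}
\end{lemma}
\begin{proof}
Put $Y(x)=E_y(x)-\exp_x^{-1}y$ and $\rho=5\sqrt{\Delta m}\leq5c_0$. Then
\[
\frac{d}{d\sigma}\,\tfrac12d^2(x,y)=-\ip{x'}{E_y(x)}+\ip{x'}{Y(x)}.
\]
By Lemma~\ref{le:step} and \eqref{eq:noise}, the integral of the first term is at most $\int_a^b(f(y)-F)+\delta m$. By (A1) and \eqref{eq:hess}, $Y(y)=0$ and $\|\nabla Y(x)\|\leq2d(x,y)$. So $\|Y\|\leq\rho^2$ and $\|\nabla Y\|\leq2\rho$ on $B[y,\rho]$. By Lemma~\ref{le:young}, the integral of the second term is at most $4\rho^3+6\rho W(a,b)\leq980(\Delta m)^{3/2}$. This proves \eqref{eq:B}.

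If $y=p_{k(a)}$, then $d(x(a),y)\leq\delta\leq m$ and $f(y)\leq F(a)+\delta$. Now \eqref{eq:C} follows from \eqref{eq:B} and $d^2(x(a),x(b))\leq2d^2(x(b),y)+2\delta^2$.
\end{proof}

The next lemma is the central step. It shows that the curve moves diffusively and that the hypothesis on $W$ holds, as long as $F$ oscillates little.

\begin{lemma}\label{le:boot}
Let $\mathcal J\subset[0,2\sigma_N]$ be a compact interval of length at most $T$ on which $\max F-\min F\leq2\Delta$. Then every $[a,b]\subset\mathcal J$ satisfies
\begin{equation}\label{eq:boot}
d^2(x(a),x(b))\leq10\,\Delta m,\qquad W(a,b)\leq16\,\Delta m,
\end{equation}
and it satisfies \eqref{eq:C} if $m\geq\delta$.
\end{lemma}
\begin{proof}
Since $d(\bar x(\sigma),\bar x(\sigma+\ell))$ is at most twice the length of $[\sigma,\sigma+\ell]\cap[a,b]$, we have $Q(\ell)\leq4\ell m$. Thus the scales $\ell\leq\delta$ contribute at most $8\delta m$ to $W(a,b)$. Together with $d(x(a),x(b))\leq2m$, this gives \eqref{eq:boot} for $m\leq\delta$.

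We continue by induction on $\lceil\log_2(m/\delta)\rceil$. Let $m\geq\delta$ and assume \eqref{eq:boot} for lengths up to $m/2$. If $[a',b']\subset[a,b]$ has length $m'\geq\delta$, then splitting it into two halves shows that $x([a',b'])$ lies within $\sqrt{20\Delta m'}+\delta\leq5\sqrt{\Delta m'}$ of $p_{k(a')}$. So $(a',b',p_{k(a')})$ is $\Delta$-admissible.

Let $\delta<\ell\leq m/2$. By the induction hypothesis and Lemma~\ref{le:basic}, inequality \eqref{eq:C} holds on $[\sigma,\sigma+\ell]$ for every $\sigma\in[a,b-\ell]$. When we integrate it in $\sigma$, the function values cancel except near the endpoints:
\[
\int_a^{b-\ell}\!\int_0^\ell\big(F(\sigma)-F(\sigma+v)\big)\,dv\,d\sigma
=\int_0^\ell\left(\int_a^{a+v}F-\int_{b-\ell}^{b-\ell+v}F\right)dv\leq\Delta\ell^2 .
\]
By the induction hypothesis, the ranges $[a-\ell,a]$ and $[b-\ell,b]$ contribute at most $5\Delta\ell^2$ each to the integral in \eqref{eq:W}. Therefore
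\[
Q(\ell)\leq14\,\Delta\ell+12\,\delta m+4000\,\Delta m\sqrt{\Delta\ell}.
\]
At most $\log_2(T/\delta)$ of the scales $\ell=2^{-j}m$ exceed $\delta$. Moreover $\sum_j\ell=m$ and $\sum_j\sqrt{\Delta\ell}\leq2.5\,c_0$. By \eqref{eq:L},
\[
W(a,b)\leq14\,\Delta m+\big(8+12\log_2(T/\delta)\big)\delta m+0.1\,\Delta m\leq16\,\Delta m .
\]
Lemma~\ref{le:basic} now gives \eqref{eq:C} on $[a,b]$ itself. Hence $d^2(x(a),x(b))\leq(8+12/L+4000c_0)\Delta m\leq10\Delta m$.
\end{proof}

We deduce that the values must drop by $\Delta$ within time $T$, and cannot rise by $\Delta$ before that.

\begin{lemma}\label{le:descent}
Let $a\leq\sigma_N$ satisfy $F(a)-f^*\geq\epsilon$, and put $\Delta=\beta\min\{F(a)-f^*,H\}$. Then there is $b\in(a,a+T]$ such that $F(b)=F(a)-\Delta$ and $F\leq F(a)+\Delta$ on $[a,b]$.
\end{lemma}
\begin{proof}
Let $b$ be the first time in $(a,a+T]$ at which $|F(b)-F(a)|=\Delta$, or $b=a+T$ if there is none. Then $b-a\geq\min\{\Delta/2,T\}>\delta$, and Lemma~\ref{le:boot} applies to $[a,b]$.

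We first exclude $F(b)=F(a)+\Delta$, by a continuous form of the suffix averaging of Shamir and Zhang \cite{SZ}. Let $\bar F(\sigma)$ be the mean of $F$ on $[\sigma,b]$. Since the left-hand side of \eqref{eq:C} is non-negative,
\[
(b-\sigma)\bar F'(\sigma)=\bar F(\sigma)-F(\sigma)\leq3\delta+1000\,\Delta\sqrt{\Delta(b-\sigma)},\qquad a\leq\sigma\leq b-\delta .
\]
We use this at $\sigma=a$ to bound $\bar F(a)$, and then integrate $\bar F'$. As $F(b)\leq\bar F(b-\delta)+\delta$, we obtain from \eqref{eq:L}
\[
F(b)\leq F(a)+\big(4+3\ln(T/\delta)\big)\delta+3000\,c_0\Delta\leq F(a)+0.53\,\Delta .
\]

Suppose now that $F(b)\neq F(a)-\Delta$. Then $b=a+T$. Take $y=q_{k(a)}$, so that $d(x(a),y)\leq c_0=\sqrt{\Delta T}$. By \eqref{eq:boot}, $x([a,b])\subset B[y,(1+\sqrt{10})c_0]$, so $(a,b,y)$ is $\Delta$-admissible. By \eqref{eq:interp} and \eqref{eq:q}, $f(y)\leq F(a)-2\Delta$, and hence $f(y)-F\leq-\Delta$ on $[a,b]$. Then \eqref{eq:B} gives
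\[
0\leq c_0^2\left(\tfrac12-1+1/L+1000\,c_0\right)<0,
\]
a contradiction.
\end{proof}

We can now prove the main upper bound, which we state for arbitrary $r$ and $\tau$.

\begin{theorem}\label{th:upper}
There is an absolute constant $c>0$ with the following property. Assume {\rm (A1)--(A3)}, let $0<\epsilon\leq H$, and let the step-sizes of Algorithm~\ref{alg} satisfy
\begin{equation}\label{eq:steps}
t_k\leq t(\epsilon):=\frac{c\,\epsilon}{\tau\zeta\ln(e\tau D/\epsilon)}\quad(k<N),\qquad
\sum_{k=0}^{N-1}t_k\geq36\,\tau D^2\left(\frac1\epsilon+\frac{f(p_0)-f^*}{H^2}\right).
\end{equation}
Then $f(p_N)-f^*\leq2\epsilon$.
\end{theorem}
\begin{proof}
Normalize $r=\tau=1$ and take $c=c_0/48000$. The point $p_N$ does not depend on later steps, so we continue \eqref{eq:rec} with $\xi_k=0$ and $\lambda_k=t(\epsilon)$ for $k\geq N$. Then \eqref{eq:small} and \eqref{eq:noise} hold.

Put $a_0=0$ and $G_i=F(a_i)-f^*$. As long as $G_i\geq\epsilon$, let $a_{i+1}$ be the time given by Lemma~\ref{le:descent} for $a=a_i$. A phase with $G_i>H$ lowers $F$ by $\beta H$ and lasts at most $c_0^2/(\beta H)$. There are at most $G_0/(\beta H)$ such phases. A phase with $\epsilon\leq G_i\leq H$ gives $G_{i+1}=(1-\beta)G_i$ and lasts at most $c_0^2/(\beta G_i)$. Thus every $a_i$ is at most
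\[
\frac{c_0^2G_0}{\beta^2H^2}+\frac{c_0^2}{\beta\epsilon}\sum_{j\geq0}(1-\beta)^j=S\leq\sigma_N .
\]
In particular the lemma is applicable at each stage, and $F-f^*<\epsilon$ at some time in $[0,\sigma_N]$.

If $F(\sigma_N)-f^*>\epsilon$, let $a$ be the last time before $\sigma_N$ with $F(a)-f^*=\epsilon$. The time $b$ of Lemma~\ref{le:descent} satisfies $F(b)-f^*<\epsilon$, so $b>\sigma_N$. Therefore $f(p_N)=F(\sigma_N)\leq f^*+(1+\beta)\epsilon$.
\end{proof}

\begin{corollary}\label{co:upper}
Assume {\rm (A1)--(A3)}. If $f(p_0)-f^*\leq H$, $0<\epsilon\leq H$ and $t_k=t(\epsilon)$ for all $k$, then
\[
f(p_N)-f^*\leq2\epsilon\qquad\text{for all}\qquad N\geq\frac{72}{c}\,\zeta\,\frac{\tau^2D^2}{\epsilon^2}\ln\frac{e\tau D}{\epsilon}.
\]
If instead $t_k\to0$ and $\sum_kt_k=\infty$, then $f(p_k)\to f^*$ from every starting point.
\end{corollary}
\begin{proof}
The first statement is immediate. For the second, fix $\epsilon$ and apply Theorem~\ref{th:upper} from an index beyond which $t_k\leq t(\epsilon)$.
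\end{proof}

\subsection{Subgradient Method with Stochastic Subgradients}
Let $p_0$ be deterministic and let $\{p_k\}$ be adapted to a filtration $\{\mathcal F_k\}$. Let $\hat s_k\in T_{p_k}\M$ be $\mathcal F_{k+1}$-measurable, with
\begin{equation}\label{eq:sgd}
\|\hat s_k\|\leq\tau,\qquad\mathbb E[\hat s_k\mid\mathcal F_k]\in\partial f(p_k),\qquad
p_{k+1}\in P_X\big(\exp_{p_k}(-t\,\hat s_k/\tau)\big).
\end{equation}

\begin{theorem}\label{th:stoch}
There is an absolute constant $c'>0$ with the following property. Assume {\rm (A1)--(A3)} and \eqref{eq:sgd}, and let $f(p_0)-f^*\leq H$, $0<\epsilon\leq H$ and $0<\omega<1$. If
\[
t\leq\frac{c'\epsilon}{\tau\zeta\ln^2(e\tau D/\epsilon)\,\ln(eN/\omega)},\qquad Nt\geq\frac{72\,\tau D^2}{\epsilon},
\]
then $f(p_N)-f^*\leq2\epsilon$ with probability at least $1-\omega$. These conditions can be met with
\[
N=O\left(\zeta\,\frac{\tau^2D^2}{\epsilon^2}\,\ln^2\frac{e\tau D}{\epsilon}\,\ln\frac{e\zeta\tau D}{\epsilon\,\omega}\right).
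\]
\end{theorem}
\begin{proof}
Normalize $r=\tau=1$. We are in the setting \eqref{eq:rec} with $\lambda_k=t$, $\mathbb E[\xi_k\mid\mathcal F_k]=0$ and $\|\xi_k\|\leq2$, and \eqref{eq:small} holds if $c'$ is small. The proof of Theorem~\ref{th:upper} uses only \eqref{eq:small} and \eqref{eq:noise}, so it suffices to prove \eqref{eq:noise} with probability $1-\omega$. By the measurable maximum theorem we may choose $q_j$ as a Borel function of $p_j$.

Let $0\leq j<k\leq2N$, let $y\in\{p_j,q_j\}$, and let $\rho\in(0,1/2]$ be an integer multiple of $t$. Since $Nt\geq1$, there are at most $8N^3$ such choices. Let $Z$ be the sum of $\ip{\xi_i}{E_y(p_i)}$ over the indices $j\leq i<k$ with $d(p_i,y)\leq\rho$. It is a sum of martingale differences bounded by $4\rho$. Put $\mathcal L=\ln(16N^3/\omega)$. By Azuma's inequality, with probability at least $1-\omega$ we have $|Z|\leq4\rho\sqrt{2(k-j)\mathcal L}$ for all choices.

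On this event, consider a $\Delta$-admissible triple $(a,b,y)$. Put $j=k(a)$ and $k=k(b)$, and let $\rho$ be the least multiple of $t$ that is at least $5\sqrt{\Delta m}+\delta$. Then $p_j,\dots,p_k\in B[y,\rho]$. Since $t\leq\delta\leq m$, we have $\rho\leq6\sqrt{\Delta m}$ and $0<(k-j)t\leq2m$. The integral in \eqref{eq:noise} differs from $tZ$ by two end terms, each at most $4\rho t$. So its absolute value is at most
\[
8\rho\sqrt{tm\mathcal L}+8\rho t\leq96\,m\sqrt{t\Delta\mathcal L}.
\]
This is at most $\delta m/2$ when $t\leq\beta\epsilon/(192^2L^2\mathcal L)$, which holds if $c'$ is small.
\end{proof}

\section{Worst-case examples}\label{sec:lower}
In this section $X=\M$ is a Euclidean space and $f=\Psi\circ\Phi$, where $\Psi$ is a maximum of finitely many affine functions and $\Phi$ is a diffeomorphism. We say that $\Phi$ is \emph{$\eta$-close to the identity} if $\|D\Phi-\Id\|\leq\eta$ and $\|D^2\Phi\|\leq\eta$ everywhere. The flat metric $g=\Phi^*h$ is then $O(\eta)$-close to $h$ in $C^1$. If $\eta\leq1/4$, then $\|(D\Phi)^{-1}\|\leq2$, and (A1) holds with $r=1$ by Proposition~\ref{pr:suff}(ii).

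The first ingredient is a closed polygon that sweeps a logarithmic area per step. It is a periodic orbit of the subgradient method for the function $\max_iu_i$ of \cite{NY}, restricted to the hyperplane $\sum_iu_i=0$. The logarithm is the classical one of the discrete Hilbert transform and of triangular truncation \cite{KP}.

\begin{lemma}\label{le:polygon}
Let $n\geq4$. There are points $w_\nu\in\R^n$, $\nu\in\mathbb Z/n\mathbb Z$, and a skew-symmetric operator $J$ with $\|J\|\leq1$, such that $d_\nu:=w_\nu-w_{\nu+1}$ satisfy
\[
\|d_\nu\|=1,\qquad\|w_\nu\|\leq\sqrt n,\qquad\ip{d_\nu}{w_{\nu'}-w_\nu}\leq-\frac1n\quad(\nu'\neq\nu),\qquad\ip{d_\nu}{Jw_\nu}=-a_n,
\]
where $\ln(n/3)/(2\pi)\leq a_n\leq\sqrt n$.
\end{lemma}
\begin{proof}
Let $U$ be the cyclic shift $e_\nu\mapsto e_{\nu+1}$ and let $\mathbf 1=\sum_\nu e_\nu$. Put $d_\nu=\sqrt{n/(n-1)}\,(e_\nu-\mathbf 1/n)$ and $w_\nu=(\Id-U)^{-1}d_\nu$, the inverse being taken on $\mathbf 1^\perp$. Then $w_{\nu+1}=Uw_\nu=w_\nu-d_\nu$ and $\sum_\nu w_\nu=0$. The $d_\nu$ are unit vectors with mutual inner products $-1/(n-1)$. Hence, for $1\leq j<n$,
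\[
\ip{d_\nu}{w_{\nu+j}-w_\nu}=-\frac{n-j}{n-1},\qquad\|w_{\nu+j}-w_\nu\|^2\leq j .
\]
This gives the first three properties.

The eigenvalues of $U$ are $e^{i\theta_j}$ with $\theta_j=2\pi j/n$. Let $J$ act on the $j$th eigenspace as multiplication by $i\operatorname{sign}(\sin\theta_j)$. This operator is real and skew-symmetric. For $j\neq0$, the component of $d_\nu$ in the $j$th eigenspace has squared norm $1/(n-1)$. Therefore
\[
a_n=\ip{Uw_\nu}{Jw_\nu}=\frac1{n-1}\sum_{j=1}^{n-1}\frac{|\sin\theta_j|}{4\sin^2(\theta_j/2)}=\frac1{2(n-1)}\sum_{j=1}^{n-1}\left|\cot\frac{\pi j}n\right| .
\]
Since $\cot v\geq1/(2v)$ on $(0,\pi/3]$, we get $2\pi a_n\geq\sum_{1\leq j\leq n/3}1/j\geq\ln(n/3)$. The upper bound follows from the Cauchy--Schwarz inequality.
\end{proof}

The second ingredient is a localized screw motion. Fix a smooth nondecreasing $\varphi:\R\to[-3/2,1/2]$ with $\varphi(y)=y$ on $[-1,0]$ and $\varphi'=0$ outside $[-2,1]$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,2]$ and to $0$ on $[4,\infty)$. For $0<\rho\leq1$ put $\varphi_i(y)=\rho\,\varphi(y/\rho+i)$, so that $\varphi_i'=1$ on $[-(i+1)\rho,-i\rho]$. Let $Z$ and $V$ be Euclidean spaces and let $A$ be a skew-symmetric operator on $Z$. On $Z^{K+1}\times V\times\R$ define
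\begin{equation}\label{eq:Phi}
\Phi(z_0,\dots,z_K,v,y):=(u_0,\dots,u_K,v,y),\qquad u_i:=e^{\varphi_i(y)\chi(\|z_i\|^2/\rho^2)A}\,z_i .
\end{equation}

\begin{lemma}\label{le:twist}
There is an absolute constant $C_0\geq1$ such that, if $\eta\leq1$ and $\|A\|\leq\eta/C_0$, then $\Phi$ is a diffeomorphism $\eta$-close to the identity.
\end{lemma}
\begin{proof}
The map preserves $y$ and each $\|z_i\|$, so its inverse is obtained by replacing $A$ with $-A$. The angle $\varphi_i(y)\chi(\|z_i\|^2/\rho^2)$ vanishes for $\|z_i\|\geq2\rho$. This angle and its first two derivatives are $O(\rho)$, $O(1)$ and $O(1/\rho)$, respectively. Hence the first two derivatives of $u_i-z_i$ with respect to $(z_i,y)$ are $O(\|A\|)$. The block $u_i$ depends on no other variable, and at any point at most four blocks have nonzero derivatives involving $y$. So the same bounds hold for $\Phi$ minus the identity, independently of $K$.
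\end{proof}

\subsection{A lower bound for Exogenous Stepsizes}

\begin{theorem}\label{th:lower}
There is an absolute constant $c''>0$ such that, for every $\eta\in(0,1/4]$, there is $\beta_0>0$ with the following property. Let $D\geq1$, $0<\epsilon\leq\beta_0D$,
\[
N\leq c''\eta\,\frac{D^3}{\epsilon^2}\ln\frac D\epsilon,
\]
and let $t_0,\dots,t_N\in(0,1]$ be arbitrary. Then there are a Euclidean space, a point $p_0$ and a function $f=\Psi\circ\Phi$, with $\Phi$ $\eta$-close to the identity, such that:
\begin{itemize}
\item[\rm (i)] {\rm (A1)--(A3)} hold with $r=1$, $\tau=2$, the given $D$, and $H=f(p_0)-f^*=2\epsilon$;
\item[\rm (ii)] $f$ is differentiable at the iterates $p_0,\dots,p_N$ of Algorithm~\ref{alg}, and $f(p_k)-f^*>\epsilon$ for all $k\leq N$.
\end{itemize}
\end{theorem}
\begin{proof}
Put
\[
\eta'=\frac\eta{C_0},\qquad\beta=\frac{4\epsilon}D,\qquad n=\lfloor\beta^{-1/5}\rfloor,\qquad\rho=\frac1{n^2},\qquad\ell=\frac{2\beta}{\eta'a_n}.
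\]
Choose $\beta_0$ so small that $n\geq4$, $\eta'a_n\geq2$ and $a_n\geq\ln(D/\epsilon)/40$. Then $\ell\leq\beta\leq n^{-5}$. Take $c''=1/(10240\,C_0)$, so that
\begin{equation}\label{eq:N}
N\leq\frac{\eta'a_nD^3}{256\,\epsilon^2}=\frac{\epsilon}{2\beta^2\ell}.
\end{equation}
Let $Z$ be the product of $\lceil1/(2\ell)\rceil$ copies of $\R^n$, and let $A$ act as $\eta'J$ on each copy. Let $V=\R^{N+2}$, with orthonormal basis $e_0,\dots,e_{N+1}$, and let $K=\lfloor D/\rho\rfloor$. Define $\Phi$ by \eqref{eq:Phi}.

\emph{The trajectory.} We construct $p_k=(z_0^k,\dots,z_K^k,v_k,y_k)$. In $p_0$ every copy of $\R^n$ holds the point $\ell w_0$, while $v_0=e_0$ and $y_0=0$. Given $p_k$ with $k\leq N$, put $i(k)=\lfloor-y_k/\rho\rfloor$ and $m_k=\lfloor t_k/(2\ell)\rfloor$. In the first $m_k$ copies of the block $i(k)$, replace the current vertex $\ell w_\nu$ by $\ell w_{\nu+1}$. Leave all other copies unchanged, and put
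\[
y_{k+1}=y_k-\beta(t_k-2\ell m_k),\qquad v_{k+1}=\cos\theta_k\,v_k+\sin\theta_k\,e_{k+1}.
\]
We have $m_k\ell^2\leq t_k^2/4$ and $(y_k-y_{k+1})^2\leq t_k^2/4$. So we can choose $\theta_k\in(0,\pi/2)$ with $\|p_{k+1}-p_k\|=t_k$, and then $\|v_{k+1}-v_k\|^2\geq t_k^2/2$.

Since $0\leq y_k-y_{k+1}<2\beta\ell$, inequality \eqref{eq:N} gives $\beta y_k>-\epsilon$ for $k\leq N$. In particular $i(k)\leq K$. Also $\|z_i^k\|^2\leq n\ell\leq\rho^2$, so all cutoffs $\chi$ in \eqref{eq:Phi} equal $1$ near each $p_k$.

\emph{The function.} For $k\leq N$ and $i=i(k)$, define the affine function
\[
\psi_k(u,v,y)=\beta y+\frac1{t_k}\ip{z_i^k-z_i^{k+1}}{e^{-\varphi_i(y_k)A}u_i-z_i^k}+\frac1{t_k}\ip{v_k-v_{k+1}}{v-v_k},
\]
and let $\Psi=\max\{-2\epsilon,\psi_0,\dots,\psi_N\}$. Then $\psi_k(\Phi(p_k))=\beta y_k$. Since $\varphi_i'(y_k)=1$, Lemma~\ref{le:polygon} shows that the derivative of $\psi_k\circ\Phi$ with respect to $y$ at $p_k$ is
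\[
\beta-\frac{m_k\eta'a_n\ell^2}{t_k}=\frac{y_k-y_{k+1}}{t_k}.
\]
The other derivatives are immediate, and we obtain
\begin{equation}\label{eq:grad}
\operatorname{grad}(\psi_k\circ\Phi)(p_k)=(p_k-p_{k+1})/t_k .
\end{equation}

\emph{Only $\psi_j$ is active at $\Phi(p_j)$.} Let $j,k\leq N$ with $j\neq k$, and put $s=\varphi_{i(k)}(y_j)-\varphi_{i(k)}(y_k)$. Then $|s|\sqrt n\leq2\rho\sqrt n\leq1/n$. The number $t_k\big(\psi_k(\Phi(p_j))-\beta y_j\big)$ is the sum of $R:=\ip{v_k-v_{k+1}}{v_j-v_k}$ and of $m_k$ terms of the form
\begin{equation}\label{eq:terms}
\ell^2\ip{d_\nu}{e^{s\eta'J}w_{\nu'}-w_\nu}.
\end{equation}
By Lemma~\ref{le:polygon}, each term \eqref{eq:terms} is at most $\ell^2/n$, and it is non-positive if $\nu'\neq\nu$. If $\nu'=\nu$ and $s\geq0$, Taylor's formula bounds it by $\ell^2(-\eta'a_ns+s^2\sqrt n/2)\leq0$. To evaluate $R$, note that $\ip{v_a}{v_b}=\prod_{a\leq l<b}\cos\theta_l\in(0,1)$ for $a<b$.

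If $j<k$, then $s\geq0$, so all terms \eqref{eq:terms} are non-positive, and $R=(1-\cos\theta_k)(\ip{v_k}{v_j}-1)<0$. If $j>k$, the terms \eqref{eq:terms} add up to at most $t_k^2/(4n)$, while
\[
R=-(1-\cos\theta_k)\big(1+\ip{v_{k+1}}{v_j}\big)\leq-\tfrac12\|v_{k+1}-v_k\|^2\leq-t_k^2/4 .
\]
In both cases $\psi_k(\Phi(p_j))<\beta y_j$. Since $\beta y_j>-2\epsilon$, we have $f=\psi_j\circ\Phi$ near $p_j$. By \eqref{eq:grad}, Algorithm~\ref{alg} generates $p_0,\dots,p_N$, and $f(p_j)=\beta y_j>-\epsilon$.

\emph{The constants.} The function $f$ is Lipschitz with constant $(1+\eta)\sqrt{1+\beta^2}\leq2$. Every $\psi_k$ has slope $\beta$ in $y$. Hence $f^*=-2\epsilon$, and from a point where $\Psi=f^*+G$ we reach a minimizer of $\Psi$ by lowering $y$ by $G/\beta$. The preimage of this segment is a $g$-geodesic of speed at most $2G/\beta=DG/(2\epsilon)$. This proves (A3) and completes the proof.
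\end{proof}

\begin{remark}
Here $\zeta=D$. So for $\eta=1/4$, Theorem~\ref{th:lower} matches Corollary~\ref{co:upper} up to an absolute constant, and other values of $r$ and $\tau$ follow by scaling. Run in the metric $g$, Algorithm~\ref{alg} is the Euclidean subgradient method for $\Psi$, whose best iterate has accuracy $\epsilon$ after $O(D^2/\epsilon^2)$ steps of a suitable constant size. For each fixed $\eta$, the ratio of the two complexities is therefore unbounded as $\epsilon\to0$.

A logarithm also occurs for the last iterate on Euclidean convex problems with constant step-size \cite{ZG}. That one disappears for the best iterate, or for a better schedule. Theorem~\ref{th:lower} excludes both remedies.
\end{remark}

\subsection{Cycling with Polyak Stepsize}

\begin{theorem}\label{th:polyak}
Let $\alpha>0$ and $\eta\in(0,1/4]$. For every sufficiently large $n$ there are $p_0\in\R^{n+1}$ and $f=\Psi\circ\Phi$, with $\Phi$ $\eta$-close to the identity, for which {\rm (A1)--(A3)} hold with $r=D=1$, $\tau=2$ and $H=f(p_0)-f^*>0$, and the following occurs. The sequence generated by Algorithm~\ref{alg} with Strategy~\ref{st:polyak} has period $n$, the function $f$ is differentiable at each $p_k$, and $f(p_k)=f(p_0)$ for all $k$.
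\end{theorem}
\begin{proof}
Put $\eta'=\eta/C_0$ and take $n\geq4$ with $\alpha\eta'a_n\geq2$. Define $\Phi$ by \eqref{eq:Phi} with $K=0$, $\rho=1$, $Z=\R^n$, $V=\{0\}$ and $A=\eta'J$. Put $\ell=1/\sqrt n$, $\beta=\eta'a_n\ell\leq\eta$, and
\[
\Psi(u,y)=\max\Big\{-\ell/\alpha,\ \beta y+\max_\nu\ip{d_\nu}{u-\ell w_\nu}\Big\}.
\]
Then $f$ is $2$-Lipschitz and $f^*=-\ell/\alpha$. The points $p_\nu=(\ell w_\nu,0)$ are fixed by $\Phi$. By Lemma~\ref{le:polygon}, only the piece with index $\nu$ is active at $p_\nu$. Hence
\[
f(p_\nu)=0,\qquad\operatorname{grad}f(p_\nu)=(d_\nu,\ \beta-\eta'a_n\ell)=(d_\nu,0).
\]
Polyak's step-size at $p_\nu$ is therefore $\ell$, and the next iterate is $p_{\nu+1}$. As in the previous proof, a point with $f=f^*+G$ is joined to $\Omega^*$ by a $g$-geodesic of speed at most $2G/\beta$. Since $H=\ell/\alpha\leq\beta/2$, this is at most $G/H$, which gives (A3).
\end{proof}

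\begin{remark}
The dimension in this construction is exponential in $1/(\alpha\eta)$. Theorem~\ref{th:upper} does not require the step-sizes to be predetermined. Hence it applies to Polyak's step-size truncated at $t(\epsilon)$, and the truncated method does reach accuracy $2\epsilon$.
\end{remark}

\section{Conclusion}\label{sec:concl}
Under (A1)--(A3), the existence of a convexifying metric is enough for the subgradient method to attain the convex exponent $2$. For predetermined step-sizes $t_k\leq r$, small $\epsilon$ and unrestricted dimension, its worst-case iteration-complexity has exact order $\zeta(\tau D/\epsilon)^2\ln(\tau D/\epsilon)$. In terms of $\epsilon$, running the method in the convexifying metric thus saves one logarithm. For Polyak's step-size with a fixed relaxation parameter, the choice of metric can decide whether the method converges at all.

Three questions are not settled here. We do not know whether a lower curvature bound on $g$ alone can replace the two-sided bound in Proposition~\ref{pr:suff}, as it does in \cite{FLP} when $g=h$. We do not know whether the logarithm and the cycling persist in fixed dimension. Finally, the two additional logarithms in Theorem~\ref{th:stoch} may not be necessary.

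\end{document}
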